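# A Short Proof That 23 Multiplications and 58 Additions Suffice for General 3×3 Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of Perminov's result that two 3×3 matrices over any associative ring can be multiplied with 23 multiplications and 58 additions, using coefficients in $\{-1,0,1\}$ and no change of basis. Winograd's 2×2 identities are applied to two overlapping blocks, with the second application reusing three values from the first. The two remaining entries are then obtained from differences of rows and columns. Every step can be checked by hand, without the 729 Brent equations. Schemes with 55 additions are known, so the contribution is the simpler proof, not the bound.

## 1 Introduction

Strassen showed that 2×2 matrices can be multiplied with seven multiplications [1], and Winograd's variant does so with 15 additions [2]. For 3×3 matrices over non-commutative rings, Laderman found a scheme with 23 multiplications [3]. His scheme has a structural explanation: Sedoglavic, recovering results close to those of Sýkora, assembled it from four copies of Winograd's variant [4, 5]. However, its best known implementation needs 62 additions [6].

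Lower counts have come from computer search. Without a change of basis, Stapleton reached 60 additions [7], Mårtensson, Stankovski Wagner and Stapleton 59 [8], Perminov 58 [9], and Sun 56 [10]. Sidebottom [11] and, independently, Karunaratne and Idamekorala [12] reached 55. Each bound of 58 or less is established by listing a program and verifying it mechanically, through the 729 Brent equations [13] and, in [11], also in Lean.

This work proves the result of [9] by a construction whose steps explain why it is correct. It uses one 2×2 lemma twice, two regroupings of terms, and two ways of writing an inner product. The resulting scheme has rank 23, ternary coefficients and 58 additions. It works over any associative ring and needs neither a change of basis nor a unary negation.

The construction was obtained by studying Perminov's decomposition `cn122`, as printed in [12], and rearranging it in other coordinates. That decomposition contains a 15-product scheme for the rectangular format treated by Hopcroft and Kerr [14], and its way of extending this with only eight more products is borrowed here. The use of overlapping Winograd blocks also appears in [4]. No new equivalence class of decompositions is claimed.

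## 2 Methodology

### 2.1 Matrix Multiplication Schemes

Let $A=(a_{ij})$ and $B=(b_{ij})$ be 3×3 matrices over an associative ring, and let $C=AB=(c_{ij})$. A scheme of rank $r$ forms $r$ products $m_1,\dots,m_r$, each a linear form in $A$ times a linear form in $B$, in this order. It then expresses every $c_{ij}$ as a linear form in the products. The scheme is *ternary* if all these forms, fully expanded, have coefficients in $\{-1,0,1\}$.

Each binary operation $x+y$ or $x-y$ counts as one addition, and computed values may be reused. All additions between the entries of $A,B$ and the entries of $C$ are counted.

### 2.2 Winograd's Identities

The following is Winograd's variant [2] with a convenient choice of signs.

**Lemma 1.** *For 2×2 matrices $X=(x_{ij})$ and $Y=(y_{ij})$, put*

$$
\begin{aligned}
s_1&=x_{21}+x_{22}, & s_2&=s_1-x_{11}, & s_3&=s_2-x_{12},\\
t_1&=y_{12}-y_{22}, & t_2&=t_1-y_{11}, & t_3&=t_2+y_{21},\\
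d&=x_{11}y_{11}-s_2t_2, & p&=s_1(y_{12}-y_{11}), & q&=(x_{21}-x_{11})t_1 .
\end{aligned}
$$

*Then*

$$
(XY)_{12}=d+p-s_3y_{22},\qquad (XY)_{21}=d+q+x_{22}t_3,\qquad (XY)_{22}=d+p+q .
$$

*Proof.* The product $s_2t_2$ equals both $(s_1-x_{11})(y_{12}-y_{11})-s_2y_{22}$ and $(x_{21}-x_{11})(t_1-y_{11})+x_{22}t_2$. Hence

$$
d+p=x_{11}y_{12}+s_2y_{22},\qquad d+q=x_{21}y_{11}-x_{22}t_2 .
$$

These give the first two claims. Adding $q=(x_{21}-x_{11})(y_{12}-y_{22})$ to the first equation gives the third. ∎

### 2.3 Inner Products

By distributivity, the inner product $x\cdot y=x_1y_1+x_2y_2+x_3y_3$ can be written in either of the forms

$$
x\cdot y=(x_1+x_3)(y_1-y_2)+(x_1+x_2)\,y_2-x_3\,(y_1-y_2-y_3), \tag{1}
$$

$$
x\cdot y=(x_1+x_2)(y_1-y_3)-x_2\,(y_1-y_2)+(x_1+x_2+x_3)\,y_3. \tag{2}
$$

## 3 Construction

The construction has three phases. The program consists exactly of the boxed formulas, and the text around them proves that it is correct.

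**Phase 1 (upper left block).** Apply Lemma 1 to the upper left 2×2 blocks of $A$ and $B$, and add the four missing terms $a_{i3}b_{3k}$ directly:

$$
\boxed{\begin{aligned}
u_1&=a_{21}+a_{22} & u_2&=u_1-a_{11} & u_3&=u_2-a_{12} & u_4&=a_{21}-a_{11}\\
v_1&=b_{12}-b_{22} & v_2&=v_1-b_{11} & v_3&=v_2+b_{21} & v_4&=b_{12}-b_{11}\\[4pt]
m_1&=a_{11}b_{11} & m_2&=u_2v_2 & m_3&=u_1v_4 & m_4&=u_4v_1\\
m_5&=u_3b_{22} & m_6&=a_{22}v_3 & m_7&=a_{12}b_{21} & m_8&=a_{13}b_{31}\\
m_9&=a_{13}b_{32} & m_{10}&=a_{23}b_{31} & m_{11}&=a_{23}b_{32}\\[4pt]
w_1&=m_1-m_2 & w_2&=w_1+m_3 & w_3&=w_2+m_4
\end{aligned}}
$$

$$
\boxed{\begin{aligned}
c_{11}&=m_1+m_7+m_8 & c_{12}&=w_2-m_5+m_9\\
c_{21}&=w_1+m_4+m_6+m_{10} & c_{22}&=w_3+m_{11}
\end{aligned}}
$$

Here $w_1,m_3,m_4$ are the $d,p,q$ of the lemma, so the four entries are correct. The next phase reuses $m_5$, $m_6$ and

$$
w_3=a_{21}b_{12}+a_{22}b_{22}. \tag{3}
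$$

**Phase 2 (lower right block).** The lower right 2×2 block of $C$ is

$$
\begin{pmatrix}a_{21}&a_{23}\\a_{31}&a_{33}\end{pmatrix}
\begin{pmatrix}b_{12}&b_{13}\\b_{32}&b_{33}\end{pmatrix}
+\begin{pmatrix}a_{22}b_{22}&a_{22}b_{23}\\a_{32}b_{22}&a_{32}b_{23}\end{pmatrix}.
$$

Apply Lemma 1 to the matrix product in this sum. Its forms $s_i$ and $t_i$ are

$$
\boxed{\begin{aligned}
u_5&=a_{31}+a_{33} & u_6&=u_5-a_{21} & u_7&=u_6-a_{23}\\
v_5&=b_{13}-b_{33} & v_6&=v_5-b_{12} & v_7&=v_6+b_{32}
\end{aligned}}
$$

To account for the second summand, add one term to each of $d,p,q$:

$$
\begin{aligned}
D&=a_{21}b_{12}-u_6v_6+a_{22}b_{22},\\
P&=u_5(b_{13}-b_{12})+a_{22}(b_{23}-b_{22}),\\
Q&=(a_{31}-a_{21})v_5+(a_{32}-a_{22})b_{22}.
\end{aligned}
$$

The added terms contribute $a_{22}b_{23}$ to $D+P$ and $a_{32}b_{22}$ to $D+Q$. Together with $(a_{32}-a_{22})(b_{23}-b_{22})$, all three sum to $a_{32}b_{23}$. Lemma 1 therefore gives

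$$
\begin{aligned}
c_{23}&=D+P-u_7b_{33},\qquad c_{32}=D+Q+a_{33}v_7,\\
c_{33}&=D+P+Q+(a_{32}-a_{22})(b_{23}-b_{22}).
\end{aligned}\tag{4}
$$

By (3), $D=w_3-u_6v_6$. The sums $P$ and $Q$ are computed from $m_6$ and $m_5$, using two products that Phase 3 will also need. Put

$$
\boxed{\begin{aligned}
u_8&=a_{32}-a_{22} & v_8&=b_{22}-b_{23}\\
u_9&=u_3+u_8 & v_9&=v_3+v_8\\
u_{10}&=u_6+u_9 & v_{10}&=v_6+v_9\\
u_{11}&=u_{10}-a_{33} & v_{11}&=v_{10}+b_{33}\\
u_{12}&=u_5+a_{22} & v_{12}&=v_5-b_{22}
\end{aligned}}
$$

Then $v_{11}-v_9=v_6+b_{33}=b_{13}-b_{12}$ and $u_{11}-u_9=u_6-a_{33}=a_{31}-a_{21}$. Substituting and regrouping,

$$
\begin{aligned}
P&=u_5(v_{11}-v_9)+a_{22}(v_3-v_9)=u_5v_{11}-u_{12}v_9+m_6,\\
Q&=(u_{11}-u_9)v_5+(u_9-u_3)b_{22}=u_{11}v_5-u_9v_{12}-m_5 .
\end{aligned}\tag{5}
$$

In the following lines $w_4,w_5,w_6$ are thus $D,P,Q$, and the three entries are correct by (4):

$$
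\boxed{\begin{aligned}
m_{12}&=u_6v_6 & m_{13}&=u_5v_{11} & m_{14}&=u_{11}v_5 & m_{15}&=u_{12}v_9\\
m_{16}&=u_9v_{12} & m_{17}&=u_7b_{33} & m_{18}&=a_{33}v_7 & m_{19}&=u_8v_8\\[4pt]
w_4&=w_3-m_{12} & w_5&=m_{13}-m_{15}+m_6 & w_6&=m_{14}-m_{16}-m_5 & w_7&=w_4+w_5\\[4pt]
c_{23}&=w_7-m_{17} & c_{32}&=w_4+w_6+m_{18} & c_{33}&=w_7+w_6-m_{19}
\end{aligned}}
$$

**Phase 3 (two corners).** The last two entries are obtained from $c_{33}$:

$$
\boxed{\begin{aligned}
u_{13}&=a_{31}+a_{32} & u_{14}&=a_{32}-a_{12} & u_{15}&=u_{10}-a_{13}\\
v_{13}&=b_{13}-b_{23} & v_{14}&=b_{21}-b_{23} & v_{15}&=v_{10}+b_{31}
\end{aligned}}
$$

$$
\boxed{\begin{gathered}
m_{20}=u_{13}v_{14}\qquad m_{21}=u_{14}v_{13}\qquad m_{22}=a_{33}v_{15}\qquad m_{23}=u_{15}b_{33}\\[4pt]
c_{31}=c_{33}-m_{13}+m_{20}+m_{22}\qquad c_{13}=c_{33}-m_{14}+m_{21}-m_{23}
\end{gathered}}
$$

To check these formulas, let $\alpha_j=a_{3j}-a_{1j}$ and $\beta_j=b_{j3}-b_{j1}$. The definitions give

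$$
u_{10}=a_{31}+a_{32}+a_{33}-a_{11}-a_{12},\qquad v_{10}=b_{13}-b_{23}-b_{33}-b_{11}+b_{21},
$$

and hence

$$
\begin{aligned}
u_{11}&=\alpha_1+\alpha_2, & u_{14}&=\alpha_2, & u_{15}&=\alpha_1+\alpha_2+\alpha_3,\\
v_{11}&=\beta_1-\beta_2, & v_{14}&=-\beta_2, & v_{15}&=\beta_1-\beta_2-\beta_3 .
\end{aligned}
$$

Identities (1) and (2), respectively, now read

$$
\begin{aligned}
c_{33}-c_{31}&=(a_{31},a_{32},a_{33})\cdot\beta=m_{13}-m_{20}-m_{22},\\
c_{33}-c_{13}&=\alpha\cdot(b_{13},b_{23},b_{33})=m_{14}-m_{21}+m_{23},
\end{aligned}
$$

as required.

## 4 Resulting 58-Addition Scheme

**Theorem.** *Over any associative ring, commutative or not, the product of two 3×3 matrices can be computed by a ternary scheme with 23 multiplications and 58 additions or subtractions, or 81 operations in total. The scheme uses no change of basis and no unary negation.*

*Proof.* Section 3 shows that the boxed program computes all nine entries of $C$. Every product has a form in $A$ on the left and a form in $B$ on the right, and no step commutes two factors. No boxed formula begins with a minus sign. Counting the operations in the boxes gives:

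| Phase | Entries | Multiplications | Additions for $u_i,v_i$ | Additions for $w_i,c_{ij}$ | All additions |
|---|---|---|---|---|---|
| 1 | $c_{11},c_{12},c_{21},c_{22}$ | 11 | 8 | 11 | 19 |
| 2 | $c_{23},c_{32},c_{33}$ | 8 | 16 | 11 | 27 |
| 3 | $c_{31},c_{13}$ | 4 | 6 | 6 | 12 |
| Total | | **23** | 30 | 28 | **58** |

It remains to check that the expanded coefficients are ternary. The two operands defining $u_i$ or $v_i$ share a matrix entry only for $i=9,10,11$, and in each of these cases the shared entry cancels. On the output side, a product occurs twice in the expansion of an entry only for $m_{13}$ in $c_{31}$ and $m_{14}$ in $c_{13}$. Both pairs cancel. ∎

## 5 Discussion

The construction shows where the four multiplications are saved. Phase 1 saves one by Winograd's identities. Evaluating (4) would take ten products if $D,P,Q$ were computed from their definitions, and the two corners would take six more, for a total of $11+10+6=27$. Reusing $w_3$ in $D$ removes two of these products. Each regrouping in (5) removes one more, because $m_{13}$ and $m_{14}$ serve both Phase 2 and Phase 3.

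The two input sides mirror each other: $v_i$ is obtained from $u_i$ by the substitution $a_{k1}\mapsto b_{1k}$, $a_{k2}\mapsto-b_{2k}$, $a_{k3}\mapsto-b_{3k}$. This is why the identities in Section 3 come in pairs.

The link with [14] can also be read from the program. Setting the third column of $A$ and the third row of $B$ to zero removes $m_8,\dots,m_{11},m_{17},m_{18},m_{22},m_{23}$. What remains multiplies a 3×2 matrix by a 2×3 matrix with 15 products, the Hopcroft–Kerr count.

## 6 Conclusion

The 58-addition, rank-23 bound for general 3×3 matrix multiplication follows from two overlapping applications of Winograd's identities and a few uses of distributivity. The proof requires no machine verification. Whether the 55-addition bound of [11, 12] has an equally short derivation is left open.

## Appendix A. Numerical Example

This example is not part of the proof, but it can be used to test a transcription of the program. For

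$$
A=\begin{pmatrix}2&3&5\\7&11&13\\17&19&23\end{pmatrix},\qquad
B=\begin{pmatrix}1&4&6\\8&9&10\\13&14&15\end{pmatrix},
$$

the program gives

$$
\begin{aligned}
u&=(18,16,13,5,40,33,20,8,21,54,31,51,36,16,49),\\
v&=(-5,-6,2,3,-9,-13,1,-1,1,-12,3,-18,-4,-2,1),\\
w&=(98,152,127,556,91,-18,647),
\end{aligned}
\qquad
C=\begin{pmatrix}91&105&117\\264&309&347\\468&561&637\end{pmatrix}.
$$
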